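# SHARP ERROR BOUNDS FOR REGULARIZED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distance from the solution of a complementarity problem with regularized mapping $F+\epsilon G$ to its limit as $\epsilon\to0$. For continuous or mildly singular $G$, we remove the square root from an error bound of Tseng when $F$ is affine and pseudo-monotone on the orthant, or analytic and pseudo-monotone on an open convex set containing it. For strictly feasible $F$ that is analytic and monotone on $\Re^n$, and continuous, separable, strictly increasing $G$, we locate the regularized solution near the minimizer of an explicit convex function over the solution set. For polynomial $F$ in this class, we obtain dimension-free rates for Tikhonov, entropy and power barrier regularization, which are best possible for every odd bound on the degree. For the logarithmic barrier, monotonicity on the orthant suffices for a dimension-free rate if there is a strictly complementary solution.

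**Keywords:** Regularization, complementarity problem, error bound, barrier function, central path

**AMS subject classification:** 90C33, 90C31, 90C25

## 1 Introduction

Given a continuous mapping $F:\Re^n_+\to\Re^n$, the complementarity problem (CP) asks for an $x$ with

$$x\ge0,\quad F(x)\ge0,\quad F(x)^Tx=0. \tag{1}$$

We write $\Sigma$ for its solution set. Many methods approach $\Sigma$ through points $x^\epsilon$ satisfying

$$x^\epsilon\ge0,\quad F(x^\epsilon)+\epsilon G(x^\epsilon)\ge0,\quad (F(x^\epsilon)+\epsilon G(x^\epsilon))^Tx^\epsilon=0, \tag{2}$$

where $\epsilon>0$ tends to zero. We ask how fast $x^\epsilon$ approaches its limit $\bar x$. The regularization is often separable,

$$G(x)=[G_j(x_j)]_{j=1}^n, \tag{3}$$

the usual choices of $G_j(t)$ being $t$ (Tikhonov), $\ln t+1$ (entropy) and $-t^{-\beta}$ with $\beta>0$ (power barrier). The case $\beta=1$ is the logarithmic barrier.

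Two cases with affine monotone $F$ are well understood. The Tikhonov path tends to the least-norm solution [4], and does so at rate $O(\epsilon)$ since it is piecewise rational. The logarithmic barrier path has rate $O(\epsilon)$ under strict complementarity and $O(\sqrt\epsilon)$ otherwise [11, 17]. For nonlinear monotone $F$ with a strictly complementary solution, McLinden [10] identified the limit of the latter path; see [12] for analytic convex programs. Real algebraic geometry also yields rates, but with exponents that decay exponentially with the dimension, as in [2] for semidefinite programs. Other barriers have been studied mainly as terms added to the objective of a linear or convex program [1, 3, 5, 13, 18].

The closest work is that of Tseng [19]. For pseudo-monotone analytic $F$, with $G$ continuous or $tG_j(t)\to0$, Propositions 2(c) and 3(c1) of [19] bound the product $(G(x^\epsilon)-G(\bar x))^T(x^\epsilon-\bar x)$, taken over the coordinates where $G(\bar x)$ is finite. Passing from this product to the distance costs a square root. For stronger barriers, Proposition 3(c4) of [19] treats affine $F$ along subsequences, with bounds that involve $x^\epsilon$ itself. Tseng asked whether these results can be strengthened when $G_1=\dots=G_n$ (his Q1), and whether an error bound holds for the logarithmic barrier with non-affine $F$ (his Q2).

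In this paper we first remove the square root, for affine $F$ and for analytic $F$ that remains pseudo-monotone on an open convex set containing $\Re^n_+$ (Proposition 2). For affine $F$ the orders compare as follows, and the new ones are sharp.

| Regularization | From [19] | Proposition 2 |
|---|---|---|
| Lipschitz, strongly monotone | $\epsilon^{1/2}$ | $\epsilon$ |
| entropy | $\epsilon^{1/2}\ln(1/\epsilon)$ | $\epsilon\ln(1/\epsilon)$ |
| $-t^{-\beta}$, $\beta<1$ | $\epsilon^{(1-\beta)/(2+2\beta)}$ | $\epsilon^{(1-\beta)/(1+\beta)}$ |

Our main result, Proposition 3, allows barriers of any strength. It assumes that $F$ is analytic, monotone on $\Re^n$ and strictly feasible. If such an $F$ is a polynomial of degree at most $m$ and $G_j(t)=-t^{-\beta}$ for all $j$, it shows that the whole path converges, with $\|x^\epsilon-\bar x\|=O(\epsilon^{\gamma(m,\beta)})$, where

$$\gamma(m,\beta):=\begin{cases}\min\left\{\frac1{m+\beta},\ \frac{1-\beta}{1+\beta}\right\}&\text{if }\beta<1,\\[3pt] \frac1{m+1}&\text{if }\beta=1,\\[3pt] \min\left\{\frac1{m\beta+1},\ \frac{\beta-1}{\beta(\beta+1)}\right\}&\text{if }\beta>1.\end{cases} \tag{4}$$

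This exponent is optimal for every $\beta$ and every odd $m$. Proposition 4 treats the logarithmic barrier when a strictly feasible analytic $F$ is monotone only on $\Re^n_+$ and there is a strictly complementary solution. These results answer Q1 and Q2 for the stated classes. They do not cover the non-monotone matrices allowed in parts (c2)–(c4) of [19, Proposition 3].

Proposition 2 builds on the face systems used in [19]. Proposition 3 uses Rockafellar's elementary vectors [15] in the manner of proximity theorems for separable optimization [6, 7]. Limits described by nested minimization appear in [1, 3].

Throughout, $N:=\{1,\dots,n\}$, $x_I$ is the subvector indexed by $I\subset N$, and $(x_I,0)$ is its extension by zeros. The norm is Euclidean, $F'$ is the Jacobian, and $\partial_v$ is the derivative along $v$. The letters $C,c$ denote positive constants independent of $\epsilon$, which may change between occurrences. We call $F$ *pseudo-monotone* on a set if $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$ there, and *strictly feasible* if $F(z)>0$ for some $z>0$.

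## 2 Distance from the Regularized Solution to Its Limit

Call $G_j:[0,\infty)\to[-\infty,\infty)$ *admissible* if it is continuous and strictly increasing. If $G_j(0)=-\infty$, then (2) requires $x_j^\epsilon>0$. For admissible $G_j$ and $t>0$, let $h_j(t)$ be the unique $\xi>0$ with

$$\xi=t\max\{1,-G_j(\xi)\}. \tag{5}$$

The left side of (5) is at most the right side exactly when $\xi\le h_j(t)$. Hence $h_j$ is nondecreasing, $t\le h_j(t)\to0$ as $t\to0$, and $h_j(Ct)\le Ch_j(t)$ for $C\ge1$. Multiplying (5) by $\xi/t$ shows that $h_j(t)=o(\sqrt t)$ if $\lim_{t\to0}tG_j(t)=0$. For the three usual choices, $h_j(t)$ has order $t$, $t\ln(1/t)$ and $t^{1/(1+\beta)}$.

If $x_j^\epsilon>h_j(\lambda\epsilon)$, then $F_j(x^\epsilon)=-\epsilon G_j(x_j^\epsilon)\le h_j(\lambda\epsilon)/\lambda$. Thus

$$\min\{x_j^\epsilon/\lambda,\ F_j(x^\epsilon)\}\le h_j(\lambda\epsilon)/\lambda\qquad\forall\lambda>0. \tag{6}$$

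We use two known error bounds, each valid on compact sets. First, the distance to the nonempty solution set of a finite system of analytic equations and inequalities is at most a constant times a positive power of the residual (Łojasiewicz; see [9, Theorem 2.2]). The power is 1 for affine systems [8]. Second, if $F$ is affine and $\Sigma\ne\emptyset$, then $\mathrm{dist}(x,\Sigma)\le C\|\min\{x,F(x)\}\|$ [14].

We begin with some tools. Part (b) below is an analogue of the structure of faithfully convex functions [16].

**Proposition 1** *Let $F$ be analytic on an open convex set $\Omega\subset\Re^n$.*

**(a).** *If $F$ is pseudo-monotone on $\Omega$ and vanishes at $y$, then its zero set is $\mathcal A\cap\Omega$ for an affine set $\mathcal A$. If the closed ball of radius $r$ about $y$ lies in $\Omega$ and $d$ is parallel to $\mathcal A$, then*

$$r\,|F(x)^Td|\le\|d\|\,F(x)^T(x-y)\qquad\forall x\in\Omega. \tag{7}$$

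**(b).** *Let $F$ be monotone on $\Omega$, let $\Sigma$ be the set of solutions of (1) in $\Omega$, and let $a\in\Sigma$. Let $S$ be the skew-symmetric part of $F'(a)$ and put $H(x):=F(x)-F(a)-S(x-a)$. Then $H^{-1}(0)=(a+Z)\cap\Omega\supset\Sigma$ for a subspace $Z$. If $\Omega=\Re^n$, then $H(x)^Td=0$ for all $x$ and all $d\in Z$.*

**(c).** *In (b), let $U$ be a closed ball about $a$ such that the concentric ball of three times the radius lies in $\Omega$. There are $\tau>0$ and an integer $m\ge1$ such that, for $x\in U$ and $y\in\Sigma\cap U$,*

$$\mathrm{dist}(x,\Sigma)\le\tau\Big(\|\min\{x,F(x)\}\|+\big[(F(x)-F(y))^T(x-y)\big]^{1/(m+1)}\Big). \tag{8}$$

*If $F$ is a polynomial, $m$ can be any positive integer not less than its degree.*

**Proof.** (a). By pseudo-monotonicity and continuity, $p\in\Omega$ is a zero if and only if $F(x)^T(x-p)\ge0$ for all $x\in\Omega$. So the zero set is convex. By analyticity it contains every point of its affine hull that lies in $\Omega$. Taking $p=y\pm rd/\|d\|$ gives (7).

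(b). The mapping $H$ is monotone and $H(a)=0$. Part (a) gives $Z$ and, on letting $r\to\infty$, the last assertion.

We claim that if $H(x)^T(x-p)=0$ for some zero $p$ of $H$, then $H(x)=0$. The affine function $p\mapsto H(x)^T(x-p)$ is nonnegative on the relatively open set $(a+Z)\cap\Omega$. It therefore vanishes identically there, and we may take $p=a$. Put $v:=x-a$ and $E:=F'+F'^T=H'+H'^T$, which is positive semidefinite on $\Omega$. The nondecreasing function $t\mapsto v^TH(a+tv)$ vanishes at $0$ and $1$, so $v^TEv=0$ on the segment $[a,x]$. On that segment we then have $Ev=0$ and, since $v^TEv$ is minimal there, $\nabla(v^TEv)=0$. Differentiating $Ev=\partial_vF+\nabla(v^TF)$ along $v$ gives the identity

$$\partial_v^2F=\partial_v(Ev)-\tfrac12\nabla(v^TEv). \tag{9}$$

Thus $H$ is affine on the segment, and $H(x)=H'(a)v=\frac12E(a)v=0$. This proves the claim.

For $y\in\Sigma$ we have $0\le H(y)^T(y-a)=-F(y)^Ta-F(a)^Ty\le0$. Hence $H(y)=0$.

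(c). Let $r$ be the radius of $U$ and let $p$ be the projection of $x$ onto $a+Z$. By the claim, the analytic function $x\mapsto H(x)^T(x-p)$ vanishes only on $a+Z$. So, for some $m$,

$$H(x)^T(x-p)\ge c\|x-p\|^{m+1}\qquad\forall x\in U.$$

We check that any $m\ge\max\{1,\deg F\}$ works for polynomial $F$. Write $x=p+tv$ with $0<t\le r$ and $v$ a unit vector orthogonal to $Z$. The polynomial $\pi(s):=v^TH(p+sv)$ has degree at most $m$, is nondecreasing on $[0,r]$, and has $\pi(0)=0$. The claim and compactness give $\pi(r)\ge c$, uniformly in $p$ and $v$. Interpolation at $0,t/m,\dots,t$ gives $\pi(r)\le C(r/t)^m\pi(t)$. Hence $t\pi(t)\ge ct^{m+1}$, as required.

Since $2y-p$ is a zero of $H$, we have $H(x)^T(x-2y+p)\ge0$. Therefore

$$(F(x)-F(y))^T(x-y)=H(x)^T(x-y)\ge\tfrac12H(x)^T(x-p)\ge c\|x-p\|^{m+1}.$$

Finally, let $\Pi$ be the orthogonal projector onto $Z^\perp$ and put $\tilde F(x):=F(a)+(S+\Pi)(x-a)$. The point $a$ solves the CP for $\tilde F$. Any other solution $y'$ satisfies $\|\Pi(y'-a)\|^2=(\tilde F(y')-\tilde F(a))^T(y'-a)\le0$, so it lies in $a+Z$. As $\tilde F=F$ on $(a+Z)\cap\Omega$, the two problems have the same solutions in $\Omega$. Also, the solution for $\tilde F$ nearest to $x\in U$ lies in $\Omega$. Now (8) follows from the affine error bound and $\|F(x)-\tilde F(x)\|\le C\|x-p\|$. ∎

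For $I\subset N$, let $\Sigma_I\subset\Sigma$ be the solution set of

$$F_I(x)=0,\quad F_{I^c}(x)\ge0,\quad x_I\ge0,\quad x_{I^c}=0. \tag{10}$$

Given $\bar x\in\Sigma$ and analytic $F$, let $\gamma\in(0,1]$ be an error bound exponent valid near $\bar x$ for all systems (10) that $\bar x$ satisfies. The exponents in [19] also come from these systems.

**Proposition 2** *Let $F$ be pseudo-monotone on $\Re^n_+$, and let solutions $x^\epsilon$ of (2) converge to $\bar x$ along a sequence $\epsilon\to0$. Let $J\subset N$ be such that $G_J$ is finite and continuous at $\bar x$. For $j\notin J$, suppose that $\bar x_j=0$ and that $G_j$ is an admissible function of $x_j$ alone, with $G_j(0)=-\infty$ and $\lim_{t\to0}tG_j(t)=0$. Put*

$$\eta:=\epsilon+\sum_{j\notin J}h_j(\epsilon^2)/\epsilon,$$

*which tends to zero, and assume one of the following.*

**(a).** *$F$ is affine. In this case let $\rho:=\eta$.*

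**(b).** *$F$ is analytic and pseudo-monotone on an open convex set containing $\Re^n_+$. In this case let $\rho:=\eta^\gamma+\sum_{j\notin J}x_j^\epsilon|G_j(x_j^\epsilon)|$.*

*Then there is a $\tau>0$ such that, for small $\epsilon$ in the sequence, $\|x^\epsilon_{J^c}\|\le\tau\rho$ and*

$$(G(x^\epsilon)-G(\bar x))_J^T(x^\epsilon-\bar x)_J\le\tau\rho\,\big(\|x^\epsilon-\bar x\|+\|G_J(x^\epsilon)-G_J(\bar x)\|\big). \tag{11}$$

*In particular, $\|x^\epsilon-\bar x\|=O(\rho)$ if $\|G_J(x^\epsilon)-G_J(\bar x)\|\le C\|x^\epsilon-\bar x\|$ and the left side of (11) is at least $c\|(x^\epsilon-\bar x)_J\|^2$.*

**Proof.** Write $x=x^\epsilon$. For $y\in\Sigma$, pseudo-monotonicity and (2) give $G(x)^T(y-x)\ge0$. Passing to the limit as in [19], with $x_jG_j(x_j)\to0$ and $G_j(x_j)\to-\infty$ for $j\notin J$, we get

$$y_{J^c}=0,\qquad G_J(\bar x)^T(y-\bar x)_J\ge0\qquad\forall y\in\Sigma. \tag{12}$$

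Define

$$I:=\{j\in J:x_j>0\}\cup\{j\notin J:x_j>\epsilon\eta\}.$$

There are finitely many possible sets, so we may consider one that occurs for arbitrarily small $\epsilon$. By (2), and by (6) with $\lambda=\epsilon$,

$$F_I(x)=-\epsilon G_I(x),\quad\|F_I(x)\|\le C\eta,\quad F_j(x)\ge-C\epsilon\ \ \forall j,\quad\|x_{I^c}\|\le C\epsilon\eta.$$

Hence $\bar x\in\Sigma_I$. The point $y\in\Sigma_I$ nearest to $x$ satisfies $w:=\|x-y\|\le C\eta^\gamma$, with $\gamma=1$ in case (a). By (12), $\|x_{J^c}\|\le w\le C\rho$.

Put $d:=y-\bar x$ and $z:=(x_I,0)$. Then $d$ is supported in $I\cap J$ and $\|d\|\le2\|x-\bar x\|$. Since $\|F(x)-F(z)\|\le C\epsilon\eta$,

$$G_J(x)^Td_J=-F(x)^Td/\epsilon\le|F(z)^Td|/\epsilon+C\eta\|d\|. \tag{13}$$

(a). Write $F(x)=Mx+q$ and $p:=\bar x+d/2$. Then $F_I(p)=0$ and $(Md)_I=0$. By pseudo-monotonicity, $(x'-p)^TM(x'-p)\ge0$ for every $x'\ge0$ supported in $I$. Take $x'=p\pm d/2+te_j$, where $j\in I$, $t>0$ and $e_j$ is the coordinate vector. This gives $\pm t(M^Td)_j/2+t^2M_{jj}\ge0$, so $(M^Td)_I=0$. Therefore $F(z)^Td=d^TM(z-\bar x)=0$.

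(b). Apply Proposition 1(a) to $x_I\mapsto F_I(x_I,0)$, which vanishes at $\bar x_I$ and $y_I$. It gives $|F(z)^Td|\le C\|d\|F(z)^T(z-y)$. Moreover,

$$F(z)^T(z-y)\le-\epsilon G_I(x)^T(x-y)_I+C\epsilon\eta w\le C\epsilon\rho,$$

where we used $y_{J^c}=0$.

In both cases (13) yields $G_J(x)^Td_J\le C\rho\|d\|$. By (12), the left side of (11) is at most

$$\|G_J(x)-G_J(\bar x)\|\,w+G_J(x)^Td_J,$$

which proves (11). Under the last hypotheses, $\delta:=\|(x-\bar x)_J\|$ satisfies $\delta^2\le C\rho(\delta+\rho)$, so $\delta=O(\rho)$. ∎

**Note 1.** When $J=N$, the bound in [19] for the left side of (11) is $O(\epsilon^\gamma)$. Proposition 2 multiplies it by a factor tending to zero. For Lipschitz strongly monotone $G$, the rate improves from $\epsilon^{\gamma/2}$ to $\epsilon^\gamma$. Example 1(v) shows that monotonicity on $\Re^n_+$ alone does not suffice in (b).

We turn to barriers of arbitrary strength. For monotone $F$ we have $F(y)^Ty'=0$ for all $y,y'\in\Sigma$, so the sets

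$$B:=\{j:y_j>0\text{ for some }y\in\Sigma\},\qquad D:=\{j:F_j(y)>0\text{ for some }y\in\Sigma\}$$

are disjoint. Put $K:=B\cup D$, and define $u_j(x):=x_j$ for $j\in B$ and $u_j(x):=F_j(x)$ for $j\in D$. Let $\phi_j(t):=\int_1^tG_j$ for $t\ge0$ and $\phi_j(t):=\infty$ for $t<0$. Let $\phi_j^*$ be its convex conjugate.

**Proposition 3** *Let $F$ be analytic and monotone on $\Re^n$ and strictly feasible. Let $G$ have the form (3) with each $G_j$ admissible. Then $\Sigma$ is a nonempty polytope, (2) has a unique solution $x^\epsilon$ for all small $\epsilon$, and the following hold as $\epsilon\to0$.*

**(a).** *The function*

$$y\mapsto\sum_{j\in B}\phi_j(y_j)+\sum_{j\in D}\phi_j^*(-F_j(y)/\epsilon) \tag{14}$$

*has a unique minimizer $\hat x^\epsilon$ over $\Sigma$. With a constant $\tau$ depending only on $F$,*

$$\|x^\epsilon-\hat x^\epsilon\|\le\tau\,\mathrm{dist}(x^\epsilon,\Sigma). \tag{15}$$

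**(b).** *There is an integer $m\ge1$, depending only on $F$, such that $\mathrm{dist}(x^\epsilon,\Sigma)=O(\max_jh_j(\epsilon)^{1/m})$. If, for some $\beta>0$, we have $G_j(t)\ge-Ct^{-\beta}$ for all $j$ and small $t>0$, then also*

$$\mathrm{dist}(x^\epsilon,\Sigma)=O\big(\epsilon^{1/\max\{m+\beta,\,m\beta+1\}}\big).$$

*For polynomial $F$, $m$ can be any positive integer not less than its degree.*

**(c).** *Suppose that each $j\in D$ satisfies one of the following as $t\to0$:*

- *$tG_j(t)\to0$. Then put $\alpha_j:=\infty$.*
- *$G_j(t)=-c_jt^{-1/\alpha_j}+O(1)$ with $c_j>0$ and $0<\alpha_j\le1$. Then put $g_j(t):=-(c_j/t)^{\alpha_j}$.*

*For $j\in B$ put $\alpha_j:=1$ and $g_j:=G_j$. Let $A$ consist of $1$ and the finite $\alpha_j$. Start from $P=\Sigma$. For each $\alpha\in A$, in increasing order, replace $P$ by the set of minimizers over $P$ of $\sum_j\int_1^{u_j(y)}g_j$, where the sum is over those $j$ with $\alpha_j=\alpha$ and $u_j\not\equiv0$ on $P$. This ends with a single point $\bar x$, and $x^\epsilon\to\bar x$.*

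*Suppose also that $|G_j(t)-G_j(\bar x_j)|\ge c|t-\bar x_j|$ for $t\ge0$ near $\bar x_j$, whenever $j\in B$ and $G_j(\bar x_j)$ is finite. Then*

$$\|x^\epsilon-\bar x\|\le C\Big(\mathrm{dist}(x^\epsilon,\Sigma)+\epsilon+\sum_{\alpha\in A}\ \sum_{j\in K:\,\alpha_j>\alpha}\theta_j(\alpha,\epsilon)\Big), \tag{16}$$

*where $\theta_j(\alpha,\epsilon):=h_j(\epsilon^{1-\alpha})$ for $j\in B$ and $\theta_j(\alpha,\epsilon):=\epsilon^{-\alpha}h_j(\epsilon^{1+\alpha})$ for $j\in D$.*

**Proof.** *Existence.* This step uses only continuity and monotonicity on $\Re^n_+$. Fix $z>0$ with $F(z)>0$, and take $\epsilon$ so small that $\epsilon|G_j(z_j)|\le F_j(z)/2$ for all $j$. The variational inequality for $F+\epsilon G$ on a box $[\delta,R]^n\ni z$, with $\delta>0$, has a solution $x$. Monotonicity gives $(F(z)+\epsilon G(z))^T(x-z)\le0$, whence $F(z)^Tx\le3F(z)^Tz$. So the upper bounds are inactive for large $R$, and any cluster point as $\delta\to0$ solves (2). It is unique because $G$ is strictly monotone.

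The points $x^\epsilon$ thus lie in a bounded set independent of $G$. Using (6),

$$-C\epsilon\le\min\{x_j^\epsilon,F_j(x^\epsilon)\}\le h_j(\epsilon)\qquad\forall j, \tag{17}$$

so their cluster points lie in $\Sigma$. The set $\Sigma$ is bounded because $F(z)^T(y-z)\le0$ for $y\in\Sigma$.

*An orthogonality relation.* Fix $a\in\Sigma$, take $S,H,Z$ from Proposition 1(b), and let $U$ be a ball about $a$ containing $\Sigma$ and the above bounded set. Define the subspaces

$$L:=\{d\in Z:d_{B^c}=0,\ (Sd)_{D^c}=0\},\qquad\mathcal L:=\{(d_B,(Sd)_D):d\in L\}.$$

Differences of solutions lie in $L$. Let $y\in\Sigma$ and $d\in L$, and let $v\in\mathcal L$ correspond to $d$. Then $F(y+d)=F(y)+Sd$, so $u(y+d)=u(y)+v$, and $y+d\in\Sigma$ if and only if $u(y)+v\ge0$. Hence $\Sigma$ is a polytope. Note that $v\ne0$ implies $v_B\ne0$.

Since $d^TF(a)=0$, $(Sd)^Ta=0$ and $d^TH(x)=0$, we have $d^TF(x)=-(Sd)^Tx$ for every $x$. That is,

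$$\sum_{j\in B}v_jF_j(x)+\sum_{j\in D}v_jx_j=0\qquad\forall x\in\Re^n,\ v\in\mathcal L. \tag{18}$$

*Choice of a direction.* An elementary vector of $\mathcal L$ is a nonzero vector of minimal support. Those of unit length form a finite set $\mathcal V$. By [15], each $e\in\mathcal L$ is a sum of at most $|K|$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $e$. If $e\ne0$, the largest summand gives a $v\in\mathcal V$ with $\mathrm{sign}(v_j)e_j\ge c\|e\|$ whenever $v_j\ne0$.

Let $x\in U$ and $x'\in\Sigma$, and let $y$ be the solution nearest to $x$. Apply the above to $e=u(y)-u(x')$, noting that $\|e\|\ge\|y-x'\|$ and $\|u(x)-u(y)\|\le C\,\mathrm{dist}(x,\Sigma)$. We obtain constants $\tau,c_0>0$, depending only on $F$, with the following property. If $\|x-x'\|>\tau\,\mathrm{dist}(x,\Sigma)$, there is a $v\in\mathcal V$ such that $u(x')+tv\in u(\Sigma)$ for small $t>0$ and

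$$\mathrm{sign}(v_j)\,(u_j(x)-u_j(x'))\ge c_0\|x-x'\|\quad\text{whenever }v_j\ne0. \tag{19}$$

The feasibility of $v$ holds because $v_j<0$ implies $u_j(x')>u_j(y)\ge0$.

In the rest of the proof we write $x=x^\epsilon$.

(a). Write (14) as $\sum_{j\in K}f_j(u_j(y))$. This function is lower semicontinuous, convex on $\Sigma$, and strictly convex in $y_B$. For small $\epsilon$ it is finite at any fixed $y\in\Sigma$ with $u(y)>0$. So $\hat x^\epsilon$ exists and is unique.

Condition (2) says that $-F_j(x)/\epsilon\in\partial\phi_j(x_j)$ for all $j$. Hence $f_j$ has a subgradient $p_j$ at $u_j(x)$, given by $p_j=-F_j(x)/\epsilon$ for $j\in B$ and $p_j=-x_j/\epsilon$ for $j\in D$.

Suppose that (15) fails. Take $v$ as in (19) with $x'=\hat x^\epsilon$, and put $\hat u:=u(\hat x^\epsilon)$. If $v_j\ne0$ and $t>0$ is small, then $\hat u_j+tv_j$ lies strictly between $\hat u_j$ and $u_j(x)$. By convexity,

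$$f_j(\hat u_j+tv_j)-f_j(\hat u_j)\le tv_jp_j,$$

with strict inequality if $j\in B$. Since $v_B\ne0$, and $v^Tp=0$ by (18), the function (14) strictly decreases along $v$. This contradicts the definition of $\hat x^\epsilon$.

(b). Let $y$ be the solution nearest to $x$. Put $w:=\|x-y\|$, $p:=x-y$, $q:=F(x)-F(y)$ and $h:=\max_jh_j(\epsilon)$. By (8) and (17), either $w\le Ch$, or $w>0$ and $p_jq_j\ge cw^{m+1}$ for some $j$. In the latter case $|p_j|$ and $|q_j|$ both lie between $cw^m$ and $Cw$.

If $p_j,q_j<0$, then $y_j>0$. So $F_j(y)=0$ and $q_j\ge-C\epsilon$, giving $w^m\le C\epsilon$. If $p_j,q_j>0$, then $p_j\le x_j$ and $q_j\le F_j(x)$, so $w^m\le Ch$ by (17). This proves the first bound.

Under the power assumption, $h=O(\epsilon^{1/(1+\beta)})$, so only the case $p_j,q_j>0$ needs further argument. There,

$$C\epsilon\ge x_j^\beta F_j(x)\ge(p_jq_j)\,p_j^{\beta-1}\ge\begin{cases}cw^{m+\beta}&\text{if }\beta\le1,\\ cw^{m\beta+1}&\text{if }\beta\ge1.\end{cases}$$

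(c). At each stage the objective is lower semicontinuous, finite somewhere on the polytope $P$, and strictly convex in the coordinates $u_j$ that it involves. So the stage fixes all $u_j$ with $\alpha_j=\alpha$. The last stage fixes $y_B$ and leaves one point $\bar x$. With $\bar u:=u(\bar x)$, the set $P$ at the start of stage $\alpha$ is

$$P_\alpha=\{y\in\Sigma:u_j(y)=\bar u_j\text{ whenever }\alpha_j<\alpha\}.$$

Every $\theta_j(\alpha,\epsilon)$ in (16) tends to zero. This is clear for $j\in B$. For $\alpha_j=\infty$ it follows from $h_j(t)=o(\sqrt t)$ and $\alpha\le1$. For the other $j\in D$, its order is $\epsilon^{(\alpha_j-\alpha)/(1+\alpha_j)}$.

Define $\tilde u_j:=x_j$ for $j\in B$, and $\tilde u_j:=\epsilon c_jx_j^{-1/\alpha_j}$ for $j\in D$ with $\alpha_j\le1$. For the latter indices, $\tilde u_j=u_j(x)+O(\epsilon)$ and $g_j(\tilde u_j)=-\epsilon^{-\alpha_j}x_j$.

Fix a large constant $\tau_1\ge\tau$. It suffices to consider those $\epsilon$ with $\|x-\bar x\|>\tau_1(\mathrm{dist}(x,\Sigma)+\epsilon)$. Take $v$ as in (19) with $x'=\bar x$, and put

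$$\delta:=\tfrac12c_0\|x-\bar x\|,\qquad\alpha:=\min\{\alpha_j:v_j\ne0\},\qquad V:=\{j:v_j\ne0,\ \alpha_j=\alpha\}.$$

We have $\alpha\le1$ because $v_B\ne0$. By the choice of $\tau_1$, $\mathrm{sign}(v_j)(\tilde u_j-\bar u_j)\ge\delta$ for $j\in V$.

For small $t>0$, the point $\bar u+tv$ lies in $u(P_\alpha)$. So each $j\in V$ appears in the objective of stage $\alpha$, and the optimality of $\bar x$ gives

$$\sum_{j\in V}v_jg_j(\bar u_j)\ge0.$$

All terms are finite. Indeed, $v_j<0$ implies $\bar u_j>0$, and a term equal to $-\infty$ would contradict optimality.

For $j\in B$ we have $v_jF_j(x)\le-\epsilon v_jG_j(x_j)$. This follows from (2) if $v_j\le0$; if $v_j>0$, then $x_j>0$ and equality holds. Insert this in (18), multiply by $\epsilon^{-\alpha}$, and subtract the optimality inequality:

$$\sum_{j\in V}v_j\big(g_j(\tilde u_j)-g_j(\bar u_j)\big)\le-\epsilon^{1-\alpha}\sum_{j\in B\setminus V}v_jG_j(x_j)+\epsilon^{-\alpha}\sum_{j\in D\setminus V}v_jx_j. \tag{20}$$

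The $g_j$ are strictly increasing and $\mathcal V$ is finite. So the left side is at least $\mu(\delta)$, for a positive nondecreasing function $\mu$ independent of $\epsilon$. Under the last hypothesis of (c) we may take $\mu(\delta)=c\delta$, since $\delta$ is bounded.

Each nonzero term on the right has $\alpha_j>\alpha$. A term with $j\in B$ is at most $C\epsilon^{1-\alpha}\max\{1,-G_j(\delta)\}$, because $x$ is bounded and $x_j\ge\delta$ when $v_j>0$. A term with $j\in D$ is positive only if $v_j>0$, and then $F_j(x)\ge\delta$. Thus some $j$ with $\alpha_j>\alpha$ satisfies one of

$$j\in B\quad\text{and}\quad\mu(\delta)\le C\epsilon^{1-\alpha}\max\{1,-G_j(\delta)\},$$

$$j\in D\quad\text{and}\quad\min\{\delta,\mu(\delta)\}\le C\min\{F_j(x),\epsilon^{-\alpha}x_j\}\le C\theta_j(\alpha,\epsilon).$$

The last inequality is (6) with $\lambda=\epsilon^\alpha$. Either alternative forces $\delta\to0$, so $x^\epsilon\to\bar x$. When $\mu(\delta)=c\delta$, either one gives $\delta\le C\theta_j(\alpha,\epsilon)$; for the first, use the properties stated after (5). This proves (16). ∎

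**Note 2.** Let $F$ in Proposition 3 be a polynomial of degree at most $m$, and let $G_1=\dots=G_n$. Parts (b) and (c) give the following bounds on $\|x^\epsilon-\bar x\|$.

- For Tikhonov regularization, $O(\epsilon^{1/m})$.
- For entropy regularization, $O((\epsilon\ln(1/\epsilon))^{1/m})$.
- For $G_j(t)=-t^{-\beta}$, $O(\epsilon^{\gamma(m,\beta)})$, with $\gamma(m,\beta)$ given by (4).

In the last case, the double sum in (16) is $O(\epsilon^{(1-\beta)/(1+\beta)})$ for $\beta<1$, is empty for $\beta=1$, and is $O(\epsilon^{(1-1/\beta)/(1+\beta)})$ for $\beta>1$. The exponent tends to zero as $\beta\to1$ from either side, yet equals $1/(m+1)$ at $\beta=1$. For $\beta=1$, the point $\hat x^\epsilon$ is the analytic center of $\Sigma$ for every $\epsilon$. Strict complementarity is not needed.

The Karush–Kuhn–Tucker mapping of a convex program with nonlinear constraints is usually monotone only on the orthant. The next result applies to such mappings.

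**Proposition 4** *Let $F$ be analytic on an open set containing $\Re^n_+$, monotone on $\Re^n_+$ and strictly feasible. Suppose that $y+F(y)>0$ for some $y\in\Sigma$, and let $G_j(t)=-1/t$ for all $j$. Then $x^\epsilon$ converges to some $\bar x\in\Sigma$, and for some integer $m\ge1$,*

$$\|x^\epsilon-\bar x\|\le C\big(\mathrm{dist}(x^\epsilon,\Sigma)+\epsilon\big)=O(\epsilon^{1/m}).$$

*For polynomial $F$, $m$ can be any positive integer not less than its degree.*

**Proof.** Existence and boundedness of $x=x^\epsilon$ were shown above. Here $K=N$ and $x_jF_j(x)=\epsilon$ for all $j$. We first recall the convergence argument, which goes back to McLinden [10]. For $y\in\Sigma$, monotonicity gives $F(x)^Ty+F(y)^Tx\le n\epsilon$, that is,

$$\sum_{j\in N}u_j(y)/u_j(x)\le n. \tag{21}$$

Taking $y$ strictly complementary shows that every $u_j(x)$ is bounded away from zero. So $x_D$ and $F_B(x)$ are $O(\epsilon)$. Inequality (21) persists with $x$ replaced by any cluster point $\bar x$. Adding the inequalities for two cluster points and using $t+1/t\ge2$ shows that they coincide. By $\ln t\le t-1$, the limit $\bar x$ maximizes $\Psi:=\sum_j\ln u_j$ over $\Sigma$.

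If $B=\emptyset$ we are done. Otherwise, $f(x_B):=F_B(x_B,0)$ is analytic and monotone on the open positive orthant of its space. Near $\bar x_B$, its zeros are exactly the $B$-parts of solutions of (1). Let $y$ be the solution nearest to $x$, and put $w:=\|x-y\|+\epsilon$ and $d:=y-\bar x$. Since $f(x_B)=O(\epsilon)$, Proposition 1(c) applied to $f$ gives

$$w\le C\big(\epsilon+(\epsilon w)^{1/(m+1)}\big).$$

Thus $w=O(\epsilon^{1/m})$, and it remains to show that $\|d\|\le Cw$.

By Proposition 1(a), $\bar x+td\in\Sigma$ for $t$ in an open interval containing $[0,1]$, and $|f(x_B)^Td_B|\le C\epsilon w\|d\|$. The matrix $E=F'+F'^T$ is positive semidefinite on $\Re^n_+$. Along this line $d^TF=0$, so $d^TEd=0$ and $Ed=0$. Also $\nabla(d^TEd)\ge0$ there, since increasing a coordinate keeps us in $\Re^n_+$. By (9), each $F_j$ is concave along the line. Hence $\chi(t):=\Psi(\bar x+td)$ satisfies $\chi'(0)=0$ and $\chi''\le-c\|d\|^2$ on $[0,1]$. Consequently,

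$$\chi'(1)\le-c\|d\|^2. \tag{22}$$

On the other hand, $F(x)=F(x_B,0)+F'(y)(x_D,0)+O(\epsilon w)$. Take the inner product with $d$ and use $F'(y)^Td=-F'(y)d$ to get

$$\sum_{j\in B}d_jF_j(x)+\sum_{j\in D}(F'(y)d)_j\,x_j=O(\epsilon w\|d\|).$$

Divide by $\epsilon=x_jF_j(x)$, and replace each denominator $u_j(x)$ by $u_j(y)$ at a cost of $O(w\|d\|)$. The result is $\chi'(1)=O(w\|d\|)$. With (22), this gives $\|d\|\le Cw$. ∎

The following example shows that the rates are sharp and explains the hypotheses.

**Example 1.** Let $m$ be odd. In (i)–(iv) and (vi), $F$ is monotone on the whole space and strictly feasible, and every $G_j$ equals the same function $g$, whose solution of (5) we denote by $h$. We write $x=x^\epsilon$.

(i). Let $n=1$ and $F(x)=x^m$. For $g(t)=-t^{-\beta}$ we get $x=\epsilon^{1/(m+\beta)}$. For the entropy, $x$ has order $(\epsilon\ln(1/\epsilon))^{1/m}$. With $F(x)=(x-1)^m$ instead, $|x-1|$ has order $\epsilon^{1/m}$ both for $g(t)=t$ and for $g(t)=-1/t$. The latter shows that Proposition 4 is sharp.

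(ii). Let $F(x)=(x_2-1,\ (x_2-1)^m-x_1)$ and $g(t)=-t^{-\beta}$. Then $\Sigma=\{(0,1)\}$. By (2), $x_2-1=\epsilon x_1^{-\beta}$ and $x_1<(x_2-1)^m$. Hence $x_2-1>\epsilon^{1/(m\beta+1)}$.

(iii). Let

$$F(x)=(x_1+x_2-x_3-2,\ \ x_1+x_2+x_3-2,\ \ x_1-x_2).$$

Let $g$ be any admissible function with $g(0)=-\infty$ and $tg(t)\to0$ that is Lipschitz near 1, with constant $\kappa\ge2$. Here $\Sigma=\{(1+t,1-t,0):0\le t\le1\}$, and $\bar x=(1,1,0)$ by Proposition 3(c). With $\delta:=x_1-x_2$, (2) gives

$$\delta=-\epsilon g(x_3)>0,\qquad2x_3=\epsilon(g(x_1)-g(x_2))\le\kappa\epsilon\delta.$$

For small $\epsilon$, the number $\xi:=\kappa\epsilon\delta/2$ therefore satisfies $\xi\ge-\epsilon^2g(x_3)\ge\epsilon^2\max\{1,-g(\xi)\}$. So $\delta\ge(2/\kappa)h(\epsilon^2)/\epsilon$. The rate in Proposition 2(a) thus cannot be improved for any such $g$. For $g(t)=-t^{-\beta}$ with $\beta<1$, it is $\epsilon^{(1-\beta)/(1+\beta)}$.

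(iv). Let $F(x)=(x_3-x_2,\ 1+x_1,\ 1-x_1)$ and $g(t)=-t^{-\beta}$ with $\beta>1$. Eliminating $x_2$ and $x_3$ from (2) gives

$$x_1^\beta\big[(1-x_1)^{-1/\beta}-(1+x_1)^{-1/\beta}\big]=\epsilon^{1-1/\beta}.$$

Hence $\bar x=0$, and $x_1$ has order $\epsilon^{(\beta-1)/(\beta(\beta+1))}$. Together, (i)–(iv) show that every rate in Note 2 is attained.

(v). The mapping $F(x)=(2x_1x_2,\,-x_1^2)$ is monotone on $\Re^2_+$, and all systems (10) admit $\gamma=1/2$. Take $G(x)=(x_1-1,\,x_2)$. Then (2) is solved by $x_2=x_1^2/\epsilon$ with $2x_1^3=\epsilon^2(1-x_1)$. So $\bar x=0$ and $x_2$ has order $\epsilon^{1/3}$, which is not $O(\epsilon^\gamma)$. The assumption beyond the orthant in Proposition 2(b) cannot be dropped.

(vi). Let $F(x)=(x_2,\,1-x_1)$ and $g(t)=-(2+\sin\ln t)/t$, which is admissible. Then (2) gives $-(1-x_1)g(x_1)=2+\sin\ln x_2$. As $x_2\to0$, we have $\epsilon=-x_2/g(x_1)\to0$ while $x_1$ oscillates. Thus (15) holds but $x^\epsilon$ has no limit, and some regularity of $G$ at zero is needed in Proposition 3(c).

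(vii). Consider minimizing $\xi_k$ subject to $\xi\ge0$ and $\xi_i^2\le\xi_{i+1}$ for $i<k$, a familiar chain of constraints (cf. [20]). Its Karush–Kuhn–Tucker mapping $F$, with $n=2k-1$, is quadratic, strictly feasible and monotone on $\Re^n_+$. All solutions have $\xi=0$.

Let $x'$ have $\xi'_i=\epsilon^{2^{i-k}}$ and zero multipliers, so that $F(x')\ge0$ and $F(x')^Tx'=\epsilon$. For the logarithmic barrier, monotonicity gives $F(x)^Tx'\le(n+1)\epsilon$. Hence $\xi_1\ge\epsilon^{2^{1-k}}/(n+1)$. So no dimension-free exponent exists if both monotonicity on $\Re^n$ and strict complementarity are dropped.

## 3 Summary and Open Questions

Under the hypotheses of Proposition 2, the square root in the error bounds of [19] can be removed. For strictly feasible $F$ that is analytic and monotone on $\Re^n$, separable regularization reduces to the convex problem (14) over the solution set, with an error of the order of the distance to that set. For polynomial $F$ in this class, this yields dimension-free rates for the usual regularizations that are sharp for every odd degree bound. The logarithmic barrier also has a dimension-free rate when monotonicity holds only on the orthant and there is a strictly complementary solution.

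Three questions are left open.

**Q1.** Does Proposition 3 have an analogue for affine $F$ with a sufficient matrix? The relation (18) is then no longer available.

**Q2.** Can Proposition 4 be extended to power barriers with $\beta\ne1$?

**Q3.** For polynomial $F$ that is monotone only on the orthant and has no strictly complementary solution, what is the exact worst-case exponent for the logarithmic barrier, in terms of $n$ and the degree?
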